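# How Many Latent Variables Can Rank Constraints Discover? A Sharp Limit, and Hierarchies That Exceed It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent hierarchical causal model, latent variables need not have measured children, so the model does not bound their number in terms of the number $m$ of measured variables. We ask how many latent variables the covariance matrix can force when nothing is assumed about competing graphs. For rank constraints, we find the answer up to a lower-order term. Every linear causal graph has the same rank constraints as one with at most $\binom m2$ latent variables, and some two-level hierarchies require $\binom m2-O(m\log m)$. We then show that the other polynomial constraints on the same matrix break this limit. For growing $r$ up to $m^{1/6-o(1)}$, hierarchies with $r$ levels can require $r^{1-o(1)}m^2$ latent variables, and they never require more than $rm(m+1)$. In particular, a covariance matrix can force $m^{13/6-o(1)}$ latent variables, far more than it has entries.

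## 1 Introduction

Methods for causal discovery with latent variables usually assume that each latent variable has several children of its own. One line of work asks for measured children (Silva et al., 2006) or for a tree (Choi et al., 2011). Huang et al. (2022) allow hierarchies with multiple paths, in which a set of $k$ latent variables needs $k+1$ pure children, possibly latent, and $k+1$ further neighbors. Their algorithm, like its extension by Dong et al. (2024), uses only the ranks of cross-covariance matrices.

A second line scores whole graphs and recovers them up to algebraic equivalence, that is, up to the polynomial constraints they impose on the covariance matrix (Ng et al., 2024; Dong et al., 2025).

Both lines aim at weaker graphical conditions. In this paper we remove those conditions and ask two questions. (1) How many latent variables can rank constraints force? (2) Can the covariance matrix force more than its ranks do? We make two contributions.

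- **A sharp limit for rank constraints.** They never force more than $\binom m2$ latent variables. A hierarchy with two levels, in which each latent variable has two children, comes within $8m\log_2m$ of this limit.
- **Hierarchies that exceed the limit.** We construct graphs for which every algebraically equivalent graph has at least $m^{13/6-o(1)}$ latent variables. The dependence on the number of levels is optimal up to a subpolynomial factor.

The largest earlier lower bound that we know, for either question, is $\lfloor m^2/4\rfloor$. It comes from marginal independence (Markham and Grosse-Wentrup, 2020). Our upper bound for rank constraints adapts an argument of He, Li and Wahlström (2021) on vertex cuts. Appendix A.1 gives the other sources.

Section 2 defines the model, Section 3 gives the constructions, and Section 4 states the main theorems. The proofs are in the appendix.

## 2 Latent Hierarchical Causal Model

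Let $\mathcal G$ be a directed acyclic graph (DAG) whose vertices are $m$ measured variables and finitely many latent ones. They satisfy

$$v=\sum_{u\to v}b_{uv}\,u+\varepsilon_v ,$$

where the noise terms are independent with variances $\omega_v>0$. We write $\Sigma$ for the covariance matrix of the measured variables. Each vertex counts as its own ancestor and descendant. A *root* is a vertex without parents.

**Definition 1 (Hierarchical Graph).** A DAG is *hierarchical* if its measured variables have no children. It has at most $r$ *levels* if no directed path contains more than $r$ latent variables.

This is the model of Huang et al. (2022), without their connectivity and identifiability conditions. Our examples are hierarchical, but the graphs that compete with them may be arbitrary DAGs.

A *trek* between $X$ and $Y$ is a pair of directed paths, its *sides*, from a common *top* $v$ to $X$ and to $Y$. Its monomial is $\omega_v$ times the edge weights along both sides, and $\operatorname{Cov}(X,Y)$ is the sum of these monomials. Hence two variables are uncorrelated for all parameter values exactly when they have no common ancestor.

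We write $\operatorname{rk}(\mathbf A,\mathbf B)$ for the rank of the cross-covariance of $\mathbf A$ and $\mathbf B$ at generic, say algebraically independent, parameters.

**Theorem 1 (Trek Separation; Sullivant et al., 2010, Theorem 2.8).** *For vertex sets $\mathbf A,\mathbf B$ of a DAG, $\operatorname{rk}(\mathbf A,\mathbf B)$ is the least value of $|\mathbf R|+|\mathbf R'|$ such that every trek between $\mathbf A$ and $\mathbf B$ meets $\mathbf R$ on its $\mathbf A$-side or $\mathbf R'$ on its $\mathbf B$-side.*

**Definition 2 (Forced Latent Variables).** Two DAGs on the same measured variables are *rank equivalent* if $\operatorname{rk}(\mathbf A,\mathbf B)$ agrees for all measured sets $\mathbf A,\mathbf B$. They are *algebraically equivalent* if the same polynomials in $\Sigma$ vanish for all parameter values. Let $\nu_{\rm rank}(\mathcal G)$ and $\nu_{\rm alg}(\mathcal G)$ be the least number of latent variables in a DAG equivalent to $\mathcal G$ in the respective sense.

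Rank constraints are polynomial constraints, so $\nu_{\rm rank}\le\nu_{\rm alg}$. These are the numbers of latent variables that every faithful explanation of the data must contain, under the two notions of faithfulness.

**Example 1.** For each edge of an undirected graph on the measured variables, add a latent root with its two ends as children. In a complete bipartite graph, each correlated pair needs a common ancestor of its own, which gives the bound $\lfloor m^2/4\rfloor$. The complete graph has $\binom m2$ roots, but it imposes no constraints, and $m-1$ roots do as well.

## 3 Forcing Latent Variables with Covariance Constraints

### 3.1 Relays and Markers

Both constructions use the following device. Give each variable in a set a latent parent, its *relay*, and let these relays share one more measured child, the *marker*. If all treks to a second set pass through the relays, a rank deficiency appears. It forces every competing graph to imitate the relays.

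**Definition 3 (Stable Pair).** A pair $(\mathbf D,\mathbf B)$ of disjoint measured sets is *$h$-stable* if $\operatorname{rk}(\mathbf D,\mathbf B)$ is unchanged by deleting at most one element of $\mathbf D$ and at most $h$ elements of $\mathbf B$.

**Lemma 2 (Forced Relays).** *Suppose $(\mathbf D,\mathbf B)$ is $h$-stable with rank $n$, and every vertex has at most $h$ descendants in $\mathbf B$. Then there are $n$ vertices, each with at least two descendants in $\mathbf D$, such that every trek between $\mathbf D$ and $\mathbf B$ contains one of them on its $\mathbf D$-side.*

### 3.2 Construction I: Two Levels

We define a graph $\mathcal H_m$. Number the measured variables $1,\dots,m$, and color each by its number modulo 4. Apply the following rule to the interval $\mathbf W=\{1,\dots,m\}$.

1. If $|\mathbf W|<24$, stop. Otherwise split $\mathbf W$ into intervals $\mathbf W_1,\mathbf M_1,\mathbf W_2,\mathbf M_2$, where $|\mathbf M_1|=|\mathbf M_2|=4$ and the other two sizes differ by at most one.
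2. For $a=1,2$, let $C_{a,c}$ be the element of $\mathbf M_a$ with color $c+a$. For each $X\in\mathbf W_a$ of color $c$, add a relay with children $X$ and $C_{a,c}$.
3. For each $X\in\mathbf W_1$ and $X'\in\mathbf W_2$, add a root whose children are their two new relays.
4. Apply the rule to $\mathbf W_1$ and to $\mathbf W_2$.

Almost all pairs of measured variables are correlated, as in the complete graph of Example 1. The next lemma shows that the roots nevertheless cannot be merged.

**Lemma 3 (Few Descendants).** *Let $v$ be a vertex of a DAG that is rank equivalent to $\mathcal H_m$. Let $\mathbf S$ be the set of its descendants in an interval $\mathbf W$ to which the rule was applied. Then $|\mathbf S|\le4$, and if $\mathbf S\ne\emptyset$, some color occurs exactly once in $\mathbf S$. If $\mathbf W$ was split and $\mathbf S$ meets both $\mathbf W_1\cup\mathbf M_1$ and $\mathbf W_2\cup\mathbf M_2$, then $\mathbf S$ consists of one variable from each $\mathbf W_a$ and their two markers.*

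### 3.3 Construction II: A Deep Lattice

Fix an integer $T\ge2$ and let $\mathbb T=(\mathbb Z/3T)^3$. We write $[0,T]$ for the residues $0,\dots,T$.

The *lattice* has vertices $(t,p)$ with $0\le t\le3T$ and $p\in\mathbb T$. For $t\ge1$, let $k\in\{1,2,3\}$ be congruent to $t$ modulo 3. There are edges *of type $k$* from $(t-1,p)$ to $(t,p)$ and to $(t,p+e_k)$. Thus $(0,p)$ reaches $(3T,p')$ exactly when $p'\in p+[0,T]^3$.

For a *direction* $\sigma\in\{0,1\}^3$, the *line* $(p,\sigma)$ is the path from $(0,p)$ that moves at every step of type $k$ if $\sigma_k=1$, and at none if $\sigma_k=0$. It starts at $p$ and ends at $p+T\sigma$, and it is the only path with these ends. Each edge lies on four lines.

**Definition 4 (Balanced and Compatible Sets).** A *charge* is an integer function on lines whose sum over the four lines through each edge is zero. A set of lines is *balanced* if every charge sums to zero on it. It is *compatible* if $p'+T\sigma'\in p+[0,T]^3$ for all members $(p,\sigma)$ and $(p',\sigma')$.

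A compatible set with all eight directions is a *box*. One with exactly the four directions that have a prescribed value of some $\sigma_k$ is a *face*.

**Lemma 4 (The Clock).**

*(a) In a compatible set, lines with the same $\sigma_k$ have the same $p_k$, so each direction occurs at most once. If both values of $\sigma_k$ occur, the* offset *$d_k=p_k|_{\sigma_k=0}-p_k|_{\sigma_k=1}$ lies in $[0,T]$.*

*(b) A nonempty balanced compatible set is a box, or a face whose two offsets differ by at most one. Call the smaller offset the* clock *of the face.*

*(c) Two balanced faces contained in one compatible set have clocks that differ by at most one.*

Charges will give polynomial constraints. These will force the lines, in any competing graph, to travel in groups whose clock advances one unit at a time.

### 3.4 Overlaying Many Lattices

A lattice has order $T^4$ vertices, but its lines account for only order $T^3$ covariances. We overlay many lattices on the same measured variables while keeping these covariances separate.

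Behrend (1946) proved that there is a set of $T^3$ integers in $\{1,\dots,M\}$, with $M=T^{3+o(1)}$, in which $u+u'=2u''$ implies $u=u'=u''$. Write $p\in\mathbb T$ as $\bar p+T\kappa(p)$, with $\bar p\in\{0,\dots,T-1\}^3$ and $\kappa(p)\in\{0,1,2\}^3$. Assign distinct members of Behrend's set to the values of $\bar p$, and let $u(p)$ be the member assigned to $\bar p$. Fix a prime $n\ge27T^3$ and an injection $\iota:\mathbb T\to\mathbb F_n$.

The hierarchical graph $\mathcal K$ has the following parts.

- **Classes.** For $1\le w\le3M$ and $\kappa\in\{0,1,2\}^3$, there are an *input class* $\mathbf I_{w,\kappa}$ and an *output class* $\mathbf O_{w,\kappa}$. Each has $n$ measured variables, indexed by $\mathbb F_n$. For $1\le z\le M$, put
$$\mathbf I(z,p)=\mathbf I_{z+u(p),\,\kappa(p)},\qquad \mathbf O(z,p)=\mathbf O_{z+2u(p),\,\kappa(p)} .$$
For fixed $z$, distinct $p$ give distinct classes.
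- **Markers and relays.** For each $(z,p)$ there are two more measured variables, $C_{z,p}$ and $C'_{z,p}$. Each $X\in\mathbf I(z,p)$ has a $(z,p)$-relay with children $X$ and $C_{z,p}$. Each $Y\in\mathbf O(z,p)$ has a $(z,p)$-relay with children $Y$ and $C'_{z,p}$.
- **Lattices.** For each $\gamma=(z,\xi,\eta)$ with $\xi,\eta\in\mathbb F_n$, there is a latent copy of the lattice. Let $X^\gamma_p$ be element $\xi$ of $\mathbf I(z,p)$, and let $Y^\gamma_p$ be element $\eta+\xi\iota(p)$ of $\mathbf O(z,p)$. In this copy, $(0,p)$ is a parent of the $(z,p)$-relay of $X_p^\gamma$, and $(3T,p)$ is a parent of the $(z,p)$-relay of $Y_p^\gamma$.

The graph has $3T+2$ levels and at most $164Mn$ measured variables. For a line $\ell=(p,\sigma)$, put $\Sigma^\gamma_\ell=\operatorname{Cov}(X^\gamma_p,Y^\gamma_{p+T\sigma})$.

**Lemma 5 (Constraints of $\mathcal K$).**

*(a) The following pairs are uncorrelated:*

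- *two distinct variables of the input classes;*
- *two distinct variables of one output class;*
- *$C_{z,p}$ and any variable of $\mathbf O(z,p')$, when $p'\notin p+[0,T]^3$;*
- *$C_{z,p}$ and $C'_{z',p'}$, when $z\ne z'$.*

*(b) The pair $\big(\mathbf I(z,p)\cup\{C_{z,p}\},\ \bigcup_\sigma\mathbf O(z,p+T\sigma)\big)$ is 8-stable. The pair $\big(\mathbf O(z,p)\cup\{C'_{z,p}\},\ \bigcup_\sigma\mathbf I(z,p-T\sigma)\big)$ is 1-stable. Both have rank $n$.*

*(c) Each $\Sigma_\ell^\gamma$ is generically nonzero. For every copy $\gamma$ and every charge $q$,*
$$\prod_{q(\ell)>0}(\Sigma^\gamma_\ell)^{q(\ell)}=\prod_{q(\ell)<0}(\Sigma^\gamma_\ell)^{-q(\ell)} .$$

## 4 Theoretical Results

The first two theorems answer question (1).

**Theorem 6 (The Limit of Rank Constraints).** *Every DAG $\mathcal G$ with $m$ measured variables has $\nu_{\rm rank}(\mathcal G)\le\binom m2$. If $\mathcal G$ is hierarchical, the rank equivalent graph can be chosen hierarchical.*

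So a method that reads only ranks can report more than $\binom m2$ latent variables only by assuming away a smaller graph that fits its input equally well.

**Theorem 7 (The Limit Is Sharp).** *For $m\ge24$, $\ \nu_{\rm rank}(\mathcal H_m)\ge\binom m2-8m\log_2m$.*

The proof of Theorem 6 shows that each necessary latent variable uses a dimension of the space of covariance matrices. One might expect the same for all polynomial constraints. Our answer to question (2) shows that this is false.

**Theorem 8 (Beyond Rank Constraints).** *For every $\epsilon>0$ there is an $r_0$ with the following property. If $r\ge r_0$ and $m\ge r^{6+\epsilon}$, some hierarchical graph $\mathcal G$ with $m$ measured variables and at most $r$ levels has*
$$\nu_{\rm alg}(\mathcal G)\ge r^{1-\epsilon}m^2 .$$
*In particular, there are hierarchical graphs with $\nu_{\rm alg}\ge m^{13/6-o(1)}$.*

**Theorem 9 (The Dependence on Depth Is Sharp).** *A DAG with $m$ measured variables and at most $r$ levels has $\nu_{\rm alg}\le r\,m(m+1)$.*

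Thus two levels nearly exhaust what rank constraints can force, while further levels keep adding to what the covariance matrix can force. On the graphs of Theorem 8, a smallest rank equivalent graph has only a vanishing fraction of the required latent variables as $r$ grows. Also, a search for an algebraically equivalent graph cannot be restricted to $O(m^2)$ latent variables, although every model has dimension at most $\binom{m+1}2$.

## 5 Conclusions and Future Work

Rank constraints force at most $\binom m2$ latent variables, and this is sharp up to $O(m\log m)$. Huang et al. (2022) suggest higher-order statistics as a way to refine rank equivalence classes. Our examples show that second-order statistics already refine them greatly.

The results concern the number of latent variables at the population level. They do not assert that the graph is unique, and the constraints of Lemma 5(c) have high degree, so testing them is a separate problem. We also do not determine the second-order term in Theorem 7, or the largest exponent of $\nu_{\rm alg}$ when the depth is unrestricted.

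## A Appendix

### A.1 Related Work

- **Marginal independence.** Markham and Grosse-Wentrup (2020) relate minimal latent models to edge clique covers, whose largest size is $\lfloor m^2/4\rfloor$ (Erdős, Goodman and Pósa, 1966). Our proof of Theorem 7 also finds a private ancestor for each of many pairs.
- **Vertex cut sparsifiers.** Kratsch and Wahlström (2020) preserve all cuts between $k$ terminals with $O(k^3)$ vertices, by bypassing inessential vertices. He, Li and Wahlström (2021) obtain $\Theta(k^2)$ for DAGs using a topological order. We borrow both ideas. The additional work is to treat the two sides of a trek together, to bound the roots, and to obtain the exact leading constant.
- **Constraints other than ranks.** Van Ommen and Mooij (2017) study algebraic equivalence, and Drton, Robeva and Weihs (2020) study constraints that trek separation misses.
- **Extremal constructions.** Layered lattices with unique extreme paths appear in Hesse (2003) and Coppersmith and Elkin (2006). The use of Behrend's sets to keep pairs separate is due to Ruzsa and Szemerédi (1978). The property in Lemma 3 is that of a conflict-free coloring (Even et al., 2003).

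### A.2 Proof of Lemma 2

Take $(\mathbf R,\mathbf R')$ of total size $n$ from Theorem 1. If $v\in\mathbf R'$, delete the descendants of $v$ from $\mathbf B$. No remaining trek has $v$ on its $\mathbf B$-side, so the rank falls below $n$. This contradicts stability, so $\mathbf R'=\emptyset$. If some $v\in\mathbf R$ had at most one descendant in $\mathbf D$, deleting it would lower the rank in the same way. ∎

### A.3 Proof of Lemma 3

In $\mathcal H_m$, a latent variable created for an interval strictly containing $\mathbf W$ has at most one descendant in $\mathbf W$. It therefore lies on no trek between distinct variables of $\mathbf W$.

We use induction on $|\mathbf W|$. If $\mathbf W$ was not split, its variables are pairwise uncorrelated, and $|\mathbf S|\le1$.

Suppose $\mathbf W$ was split, and let $\{a,a'\}=\{1,2\}$. Let $\mathbf D_{a,c}$ consist of $C_{a,c}$ and the variables of color $c$ in $\mathbf W_a$. Two facts hold in $\mathcal H_m$, and hence in every rank equivalent graph.

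1. The marker $C_{a,c}$ is uncorrelated with every variable of $\mathbf W_a\cup\mathbf M_a$ outside $\mathbf D_{a,c}$.
2. The pair $(\mathbf D_{a,c},\mathbf W_{a'}\cup\mathbf M_{a'})$ is 4-stable.

The first is clear from the construction. For the second, all treks pass through the $|\mathbf D_{a,c}|-1$ relays of that marker. Since $|\mathbf W_{a'}|\ge8$,
$$|\mathbf D_{a,c}|-1\le\lceil(|\mathbf W_{a'}|+1)/4\rceil\le|\mathbf W_{a'}|-4 .$$
After the deletions, we can therefore join these relays to distinct variables of $\mathbf W_{a'}$ by disjoint treks. A relay whose variable was deleted uses the marker instead.

Put $\mathbf S_a=\mathbf S\cap(\mathbf W_a\cup\mathbf M_a)$. If $C_{a,c}\in\mathbf S_a$, then $\mathbf S_a\subseteq\mathbf D_{a,c}$ by fact 1. The set $\mathbf S\cap\mathbf W_a$ then has a single color, so by induction it has at most one element. Hence $\mathbf S_a$ is a subset of $\mathbf W_a$, a single marker, or a variable with its marker. In the last case its colors are $c$ and $c+a$.

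In every case $|\mathbf S_a|\le4$, and a nonempty $\mathbf S_a$ has a color that occurs once. This proves the lemma if $\mathbf S_1$ or $\mathbf S_2$ is empty. It also holds for every vertex, so Lemma 2 applies to the pairs in fact 2.

Suppose both sets are nonempty. By Lemma 2, $\mathbf S$ meets no $\mathbf D_{a,c}$ in exactly one element. This excludes a single marker. It also excludes $\mathbf S_a\subseteq\mathbf W_a$, because of the color that occurs once. So each $\mathbf S_a$ is a variable with its marker. Their color sets $\{c_1,c_1+1\}$ and $\{c_2,c_2+2\}$ differ modulo 4. The four elements thus have at least three colors, and one of these occurs once. ∎

### A.4 Proof of Lemma 4

**(a)** If $\sigma_k=\sigma'_k$, compatibility puts both $p_k-p_k'$ and $p_k'-p_k$ in $[0,T]$. Modulo $3T$, this forces $p_k=p'_k$. If $\sigma_k=1$ and $\sigma'_k=0$, it gives $p'_k-p_k\in[0,T]$.

**(b)** Let $\{i,j,k\}=\{1,2,3\}$ with $i<j$. For $c\in\{0,1\}$, the function $(-1)^{\sigma_i+\sigma_j}\mathbf 1[\sigma_k=c]$ is a charge, since at least one of $\sigma_i,\sigma_j$ varies freely among the lines through an edge.

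For a balanced compatible set, the indicator of its directions therefore has vanishing mixed second differences on $\{0,1\}^3$. It is affine, and as it takes values in $\{0,1\}$, it is $0$, $1$, $\sigma_k$ or $1-\sigma_k$ for some $k$. So a nonempty such set is a box or a face.

The lines through a lattice edge of type $k$ form a face with $\sigma_k$ prescribed. Its offsets $d_i,d_j$ count the earlier steps of types $i,j$. Hence $d_i-d_j=\delta_k$, where $(\delta_1,\delta_2,\delta_3)=(0,1,0)$. For any function $\psi:\mathbb Z/3T\to\mathbb Z$, put
$$q(p,\sigma)=(-1)^{\sigma_k}\cdot\begin{cases}\psi(p_i-p_j)&\text{if }\sigma_i=\sigma_j=0,\\-\psi(p_i-p_j+\delta_k)&\text{if }\sigma_i=\sigma_j=1,\\0&\text{otherwise.}\end{cases}$$

On an edge of type $i$ or $j$, the lines that differ only in coordinate $k$ cancel. On any face with $\sigma_k$ prescribed, the sum is
$$\pm\big(\psi(x+d_i-d_j)-\psi(x+\delta_k)\big),$$
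where $x$ is the value of $p_i-p_j$ for its line with $\sigma_i=\sigma_j=1$. This vanishes on lattice edges, so $q$ is a charge. On a balanced face it vanishes for every $\psi$, so $d_i-d_j\equiv\delta_k\pmod{3T}$. Since $|d_i-d_j|\le T$, equality holds.

**(c)** Some coordinate is prescribed in neither face. Both faces have the same offset $d$ in it, by (a). Both clocks then lie in $\{d-1,d\}$. ∎

### A.5 Proof of Lemma 5

**(a)** No vertex has two descendants in the input classes, or two in one output class. The latent ancestors of $C_{z,p}$ are its relays and the roots $(0,p)$ of the copies with first index $z$. This gives the last two statements.

**(b)** Let $p'=p+T\sigma$, so that $u(p')=u(p)$. Suppose $\mathbf I(z,p)=\mathbf I(\tilde z,\tilde p)$ and $\mathbf O(z,p')=\mathbf O(\tilde z,\tilde p')$. Then
$$z+u(p)=\tilde z+u(\tilde p),\qquad z+2u(p)=\tilde z+2u(\tilde p'),$$
so $u(p)+u(\tilde p)=2u(\tilde p')$. By the choice of $u$, these three values are equal. It follows that $(\tilde z,\tilde p,\tilde p')=(z,p,p')$.

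Moreover, each pair in $\mathbf I(z,p)\times\mathbf O(z,p')$ equals $(X^\gamma_p,Y^\gamma_{p'})$ for exactly one $\gamma=(z,\xi,\eta)$. Hence *each such pair is joined by exactly one trek*. It follows the line $(p,\sigma)$ in that copy and uses the $(z,p)$-relay and the $(z,p')$-relay.

For either pair of sets in (b), all treks therefore pass through the $n$ relays of the marker, and the rank is at most $n$. It remains to find $n$ disjoint treks after the deletions.

For the first pair, match the $n$ relays to any $n$ remaining output variables. For the second, match them to an input class that lost no element. In both cases the treks have distinct indices $\xi$, so they lie in different copies and are disjoint. A relay whose variable was deleted uses the marker.

**(c)** By the uniqueness just shown, $\Sigma^\gamma_\ell$ is a single trek monomial. Fix $\gamma$ and a parameter. The lines whose monomials contain this parameter, if any, are the four through one lattice edge, the eight with one start, or the eight with one end. Each set of eight is the disjoint union of the line sets of two edges. So every charge sums to zero on these sets, and each parameter has the same exponent on both sides of the identity. ∎

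### A.6 Proof of Theorem 6

**Step 1: the trek network.** Form an acyclic network with vertices $v^-$ and $v^+$ for each vertex $v$ of $\mathcal G$. It has an edge $v^-\to v^+$ of weight $\omega_v$. For each edge $u\to w$, it has edges $w^-\to u^-$ and $u^+\to w^+$, both of weight $b_{uw}$.

Treks between $\mathbf A$ and $\mathbf B$ are the paths from $\mathbf A^-$ to $\mathbf B^+$. By Theorem 1, $\operatorname{rk}(\mathbf A,\mathbf B)$ is the least size of a *cut*, a vertex set that meets all these paths.

Fix generic parameters. For a network vertex $x$, let $f(x)\in\mathbb R^{\mathbf A}$ list the path sums from $\mathbf A^-$ to $x$. Let $g(x)\in\mathbb R^{\mathbf B}$ list those from $x$ to $\mathbf B^+$. We use three facts.

- **(F1)** If every path from $\mathbf A^-$ to $x$ meets a set $S$, then $f(x)\in\operatorname{span}f(S)$. The same holds for $g$ and paths from $x$ to $\mathbf B^+$.
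- **(F2)** For a parameter $\theta$, $\ \partial\Sigma_{\mathbf A,\mathbf B}/\partial\theta$ is the sum of $f(x)g(x')^\top$ over the edges $x\to x'$ that carry $\theta$.
- **(F3)** For any set $S$ of network vertices, some set of at most $\operatorname{rank}g(S)$ vertices meets all paths from $S$ to $\mathbf B^+$.

Fact (F1) follows by splitting paths at their last visit to $S$, or their first visit in the case of $g$. Fact (F2) is the product rule.

For (F3), give $u$ a new root parent $I_u$ whenever $u^+\in S$. For the old variables this only reparametrizes $\omega_u$. The covariances of $\{u:u^-\in S\}\cup\{I_u:u^+\in S\}$ with $\mathbf B$ are the vectors $g(S)$, up to nonzero factors. Apply Theorem 1, and replace $I_u^-$ or $I_u^+$ by $u^+$ in the resulting cut.

**Step 2: a minimal graph.** Among the rank equivalent DAGs, choose $\mathcal G$ with the fewest latent non-roots, and then with the fewest latent roots. If the original graph is hierarchical, choose among hierarchical graphs. The operations below preserve that property.

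Let $y_v\in\mathbb R^m$ list the path sums from $v$ to the measured variables, so that $\Sigma=\sum_v\omega_vy_vy_v^\top$. We claim that the matrices $y_vy_v^\top$, for $v$ measured or a latent root, are linearly independent.

Those for measured $v$ are independent, because the vectors $y_v$ form a triangular basis. A dependence would therefore put $y_sy_s^\top$ in the span of the others, for some latent root $s$. Deleting $s$ changes no other $y_v$, so it preserves the span of all the matrices $y_vy_v^\top$. Generic ranks depend only on this span, which contradicts minimality.

Now let $v$ be a latent non-root. Delete $v$, join each of its parents to each of its children, and add $m+1$ latent roots, each a parent of all those children. This lowers the number of latent non-roots.

A minimum cut in the new network has at most $m$ vertices, so it misses both copies of some new root. Paths through the other new roots can be rerouted through that one, so the cut contains no new vertex. A set of old vertices is a cut in the new network exactly when it is a cut in the old one that avoids $v^-$ and $v^+$. By minimality some rank must have changed. Hence there are measured sets $\mathbf A,\mathbf B$ for which *every minimum cut in the original network contains $v^-$ or $v^+$*.

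**Step 3: a linear functional for $v$.** Choose a minimum cut $Q$ for this pair that contains as few of $v^-,v^+$ as possible. Exchanging $\mathbf A$ and $\mathbf B$ if necessary, assume $v^+\in Q$. Let
$$D=\{u^-:u\ne v\text{ is a descendant of }v\},\qquad Q'=Q\setminus D .$$

We claim that $g(w^+)\notin\operatorname{span}g(Q')$ for some child $w$ of $v$. Suppose not, and let $S$ consist of $Q'\setminus\{v^+\}$ and the vertices $w^+$ for all children $w$. By (F3), some set $Q''$ of size at most $|Q'|$ meets all paths from $S$ to $\mathbf B^+$. Take it minimal under inclusion.

Every path from $v^+$ to $\mathbf B^+$ continues through $S$, so $v^+\notin Q''$. Only $v^-$ and vertices of $D$ can reach $v^-$, so $v^-\in Q''$ is possible only if $v^-\in Q$. Thus $(Q\cap D)\cup Q''$ is a minimum cut with fewer of $v^-,v^+$ than $Q$. This contradiction proves the claim.

By (F1), $f(Q)$ spans the columns of $\Sigma_{\mathbf A,\mathbf B}$, which has rank $|Q|$. So $f(Q)$ is linearly independent. We can therefore choose vectors $\alpha,\beta$ such that

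- $\alpha\cdot f(v^+)=1$, and $\alpha$ annihilates $f(Q\setminus\{v^+\})$;
- $\beta\cdot g(w^+)=1$, and $\beta$ annihilates $g(Q')$.

Define $\phi_v(Z)=\alpha^\top Z_{\mathbf A,\mathbf B}\,\beta$ for symmetric matrices $Z$, and write $w(v)$ for this child $w$.

Suppose a network edge $x\to x'$ has $(\alpha\cdot f(x))(\beta\cdot g(x'))\ne0$. By (F1), some path from $\mathbf A^-$ to $x$ avoids $Q\setminus\{v^+\}$, and some path from $x'$ to $\mathbf B^+$ avoids $Q'$. Together they must meet $Q$. So either the first contains $v^+$, or the second meets $D$. In the first case, $x=u^+$ for a descendant $u$ of $v$. In the second, $x'\in D$.

By (F2), we conclude that:

- $\phi_v$ vanishes on $\partial\Sigma/\partial\omega_u=y_uy_u^\top$ for every $u$;
- $\phi_v$ vanishes on $\partial\Sigma/\partial b_{uu'}$ whenever $u$ is not a descendant of $v$;
- $\phi_v(\partial\Sigma/\partial b_{v\,w(v)})=1$, since $v^+\to w^+$ contributes $1$ and $w^-\to v^-$ contributes $0$.

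**Step 4: counting dimensions.** Assign to each measured variable and each latent root the matrix $y_vy_v^\top$. Assign to each latent non-root the matrix $\partial\Sigma/\partial b_{v\,w(v)}$.

Suppose these matrices satisfy a nontrivial linear relation. By Step 2, it involves a latent non-root. Let $v$ be the last such vertex in a topological order. Applying $\phi_v$ shows that its coefficient is zero, a contradiction. So the matrices are independent, and $\mathcal G$ has at most $\binom{m+1}2$ vertices. At most $\binom m2$ of them are latent. ∎

### A.7 Proof of Theorem 7

Call a pair of measured variables *split* if it lies in $\mathbf W_1\times\mathbf W_2$ for some interval $\mathbf W$ of the construction. Such a pair is correlated, so it has a common ancestor $v$ in every rank equivalent DAG.

Lemma 3, applied to $\mathbf W$ and to the whole interval, shows that the measured descendants of $v$ are exactly this pair and its two markers. That set determines $\mathbf W$, as the smallest interval of the construction containing it, and hence determines the pair. So distinct split pairs have distinct common ancestors.

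To count the other pairs, consider the smallest interval $\mathbf W$ of the construction containing both variables. If $\mathbf W$ was split, one variable lies in $\mathbf M_1\cup\mathbf M_2$, which allows at most $8|\mathbf W|$ pairs. Intervals at recursion depth $j$ are disjoint and have size at most $m/2^j$, so splitting occurs at no more than $\log_2m-3$ depths. The intervals that were not split contain at most $11m$ pairs in total.

There are thus at least $\binom m2-8m(\log_2m-3)-11m$ split pairs. At most $m$ of their common ancestors are measured, and the bound follows. ∎

### A.8 Proof of Theorem 8

Let $\mathcal G'$ be algebraically equivalent to $\mathcal K$, so that it satisfies Lemma 5. We show that $\mathcal G'$ has at least $9Mn^2T^4$ vertices. In Steps 1–4, treks and ancestors refer to $\mathcal G'$.

**Step 1: the markers are forced.** By Lemma 5(a), every vertex has at most one descendant in all the input classes, and at most one in each output class. So Lemma 2 applies to both pairs in Lemma 5(b). Each of the $n$ vertices it supplies is an ancestor of the marker and of exactly one variable of the class. This has two consequences.

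- **(M1)** The top of every trek between $\mathbf I(z,p)$ and $\mathbf O(z,p+T\sigma)$ is an ancestor of $C_{z,p}$.
- **(M2)** For each $Y\in\mathbf O(z,p)$, one fixed ancestor $P_{z,Y}$ of $C'_{z,p}$ lies on the $Y$-side of every trek between $Y$ and $\bigcup_\sigma\mathbf I(z,p-T\sigma)$.

For (M2), note that each of the $n$ variables $Y$ has such a trek. Each therefore has exactly one ancestor among the $n$ vertices.

Fix a monomial order on the parameters of $\mathcal G'$. For each copy $\gamma=(z,\xi,\eta)$ and line $\ell=(p,\sigma)$, choose a trek $\pi^\gamma_\ell$ that gives the leading monomial of $\Sigma^\gamma_\ell$. Call its side ending at $Y^\gamma_{p+T\sigma}$ the *route* of $\ell$ in $\gamma$. By (M1) and Lemma 5(a):

- **(M3)** If the top of $\pi^\gamma_\ell$ has a descendant in $\mathbf O(z,p')$, then $p'\in p+[0,T]^3$.

Consequently, for fixed $z$ and a fixed vertex $v$, *the lines whose route passes through $v$, in at least one copy with first index $z$, form a compatible set.*

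**Step 2: edges carry balanced sets.** Fix $\gamma$. Call a vertex *upper* if it is an ancestor of some $X^\gamma_p$. If $\pi^\gamma_\ell$ contains an ancestor of $X^\gamma_p$, then $\ell$ starts at $p$. Otherwise its top would have two input descendants. In particular no $Y^\gamma_p$ is upper, since it lies on the routes of lines with different starts.

Let $e$ be an edge whose head is not upper, and let $F_e$ be the set of lines whose route in $\gamma$ uses $e$. The edge lies on no input side of these treks. So its weight has exponent $1$ in the monomial of $\pi^\gamma_\ell$ when $\ell\in F_e$, and exponent $0$ otherwise.

Taking leading monomials in Lemma 5(c) now gives $\sum_{\ell\in F_e}q(\ell)=0$ for every charge $q$. Thus $F_e$ is balanced and compatible. By Lemma 4, it is empty, a box or a face.

**Step 3: every line passes every clock value.** The route of a line $\ell$ begins with upper vertices and ends with vertices that are not upper. Let $e_1,\dots,e_s$ be its edges whose heads are not upper, in order.

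Let $K_0$ be the box of lines with the same start as $\ell$. For $i\ge1$, let $K_i$ be the compatible set of lines whose route in $\gamma$ contains the head of $e_i$. Then
$$\ell\in F_{e_i}\subseteq K_{i-1}\cap K_i .$$
For $i=1$ this uses that the tail of $e_1$ is upper. The set $K_s$ contains, and hence equals, the box of lines with the same end as $\ell$. All offsets of $K_0$ are $0$, and all offsets of $K_s$ are $T$.

If $F_{e_i}$ is a box, then $K_{i-1}=K_i$. So the faces among the $F_{e_i}$ form a nonempty sequence that begins inside $K_0$ and ends inside $K_s$, and consecutive faces lie in a common compatible set. By Lemma 4(c), their clocks take every value from $0$ to $T$.

There are $216T^3$ lines, and each face contains four. So for each $\gamma$, at least $54T^4$ distinct faces with clock below $T$ occur as sets $F_e$. For each such pair $(\gamma,F)$, choose one edge $e$ with $F_e=F$ and assign the pair to its head. We have assigned at least $54Mn^2T^4$ pairs.

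**Step 4: each vertex receives at most six pairs.** Suppose $(\gamma,F)$ is assigned to $v$, where $\gamma=(z,\xi,\eta)$. Some offset of $F$ is below $T$, so $F$ contains lines $\ell,\ell'$ with distinct ends $p,p'$. Put $Y=Y^\gamma_p$. Both $v$ and $P_{z,Y}$ lie on the route of $\ell$, so one is an ancestor of the other.

Suppose $P_{z,Y}$ is an ancestor of $v$. By (M2), the tops of all eight lines ending at $p$ are then ancestors of $Y^\gamma_{p'}$. By (M3), $p'\in p-T\sigma+[0,T]^3$ for every $\sigma$. This forces $p'=p$, a contradiction.

So $v$ is an ancestor of $P_{z,Y}$, and hence of $C'_{z,p}$. By (M1), $v$ is also a descendant of an ancestor of some $C_{z,p_0}$. Input and output markers with different first indices have no common ancestor. Therefore all pairs assigned to $v$ have the same $z$.

By Step 1, their faces then lie in one compatible set, which contains at most six faces. Finally, $v$, $z$ and $F$ determine $\gamma$. Indeed, $v$ has only one descendant in each of $\mathbf O(z,p)$ and $\mathbf O(z,p')$. This determines $\eta+\xi\iota(p)$ and $\eta+\xi\iota(p')$, and hence $\xi$ and $\eta$.

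So $\mathcal G'$ has at least $9Mn^2T^4$ vertices.

**Step 5: choice of parameters.** Take $T=\lfloor(r-2)/3\rfloor$. For large $r$ we can take $M\le T^{3+\epsilon/2}$. By Bertrand's postulate, there is a prime $n$ between $m/(400M)$ and $m/(200M)$. Since $m\ge r^{6+\epsilon}$, it satisfies $n\ge27T^3$ for large $r$.

The graph $\mathcal K$ then has at most $r$ levels and at most $m$ measured variables. Add isolated measured variables to reach $m$, which affects none of the steps above. For large $r$, the resulting graph has
$$\nu_{\rm alg}\ \ge\ 9Mn^2T^4-m\ \ge\ \frac{9\,m^2\,T^{1-\epsilon/2}}{160000}-m\ \ge\ r^{1-\epsilon}m^2 .$$
Taking $r=\lfloor m^{1/(6+\epsilon)}\rfloor$ and letting $\epsilon\to0$ gives the exponent $13/6$. ∎

### A.9 Proof of Theorem 9

The Zariski closure of the model is irreducible. Its dimension $d\le\binom{m+1}2$ is the generic rank of the Jacobian of $\Sigma$. Take a nonzero $d\times d$ minor of the Jacobian, and multiply each column by its parameter. Every entry is now a linear combination of trek monomials. So the determinant contains a monomial that is a product of $d$ trek monomials.

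Let $\mathcal G_0$ consist of these $d$ treks and all measured variables. Set the parameters outside $\mathcal G_0$ to zero. The chosen monomial survives, and it is divisible by the parameter of every column. Hence the Jacobian of $\mathcal G_0$ has rank at least $d$.

The closure of the model of $\mathcal G_0$ lies in that of $\mathcal G$, so by irreducibility they are equal. The latent variables of $\mathcal G_0$ lie on $2d$ directed paths, and there are at most $2dr\le rm(m+1)$ of them. ∎

## References

- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
- M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *JMLR* 12, 2011.
- D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.* 20, 2006.
- X. Dong, B. Huang, I. Ng, et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.
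- X. Dong, I. Ng, H. Dai, et al. Score-based greedy search for structure identification of partially observed causal models. arXiv:2510.04378, 2025.
- M. Drton, E. Robeva and L. Weihs. Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli* 26, 2020.
- P. Erdős, A. W. Goodman and L. Pósa. The representation of a graph by set intersections. *Canad. J. Math.* 18, 1966.
- G. Even, Z. Lotker, D. Ron and S. Smorodinsky. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM J. Comput.* 33, 2003.
- Z. He, J. Li and M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. *ESA*, 2021.
- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- B. Huang, C. Low, F. Xie, C. Glymour and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*, 2022.
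- S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *J. ACM* 67, 2020.
- A. Markham and M. Grosse-Wentrup. Measurement dependence inducing latent causal models. *UAI*, 2020.
- I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024.
- I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes. Learning the structure of linear latent variable models. *JMLR* 7, 2006.
- S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.
- T. van Ommen and J. M. Mooij. Algebraic equivalence of linear structural equation models. *UAI*, 2017.
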